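# When Is a Rational Closure of the ABox Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational closure has a standard definition for the TBox of a Description Logic with typicality, but not for the ABox. We study all the consequence relations over assertions that satisfy the rules of rational logic, are invariant under renaming of individuals, and agree with the minimal model semantics whenever the minimal ranks of the individuals are unique. In general there are uncountably many of them. Fix an $\mathcal{ALC}$ TBox with typicality inclusions, and a finite set of concepts allowed in assertions that contains those of the TBox and is closed under subconcepts and negation. We prove that either one of these relations has polynomial instance checking, or all of them have NP-hard instance checking under Turing reductions. In the first case, the polynomial relation can be obtained by adding up fixed vectors of costs over the individuals. A symmetry condition on ABoxes separates the two cases, and we show that it is decidable.

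## 1 Introduction

Nonmonotonic extensions of Description Logics (DLs) let an ontology say what normally holds for the members of a class. For reasoning about classes, the rational closure of Lehmann and Magidor [4] has become a standard choice. Reasoning about individuals is less settled, because roles make individuals compete for being typical. Consider an example of Giordano, Gliozzi, Olivetti and Pozzato [1]. Computer science courses normally have only academics as teachers, business courses normally have only consultants, and no consultant is an academic. If Joe teaches a course of each kind, one of the two courses is exceptional, and nothing says which.

The literature offers two main answers. Casini and Straccia [5] fix an order on the individuals and let the earlier ones be typical first. The resulting consequence relation is rational, but it depends on that order. Giordano et al. [1, 2] keep what holds under all minimal assignments of ranks to individuals. This skeptical closure treats all names alike, but it violates Rational Monotonicity. Both approaches aim at a closure that is feasible to compute, and later work has determined the cost of several particular semantics [7, 8, 9]. A lower bound for one semantics, however, leaves open whether a better designed one would be cheaper.

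In this paper we ask, for a given TBox, whether *any* well-behaved closure of the ABox is tractable. We require three properties. The closure must satisfy the rules of the rational logic **R**. It must not depend on the names of individuals. It must agree with the skeptical closure when there is only one minimal rank assignment. We show that these closures correspond exactly to the strictly monotone total preorders on *profiles*, where the profile of a world counts the individuals at or above each rank. Such a preorder need not be linear, or even computable.

Our main result is a dichotomy for this whole class. We fix an $\mathcal{ALC}$ TBox with typicality inclusions, together with a finite set of concepts, closed under subconcepts and negation, from which assertions are built. Then either some closure has polynomial instance checking, or a single polynomial Turing reduction shows that all closures are NP-hard. The first case holds when profiles can be compared additively in such a way that a consistent ABox with a certain cyclic symmetry always has a best solution with the same symmetry. Which case holds is decidable. The choice of closure matters: for some TBoxes, minimizing the sum of the ranks is NP-hard although another closure is polynomial.

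The main difficulty is to obtain a lower bound without knowing anything about the preorder beyond monotonicity. We prove that around some profile of polynomial size, every such preorder contains the strict preferences of an additive one. A compactness argument then reduces all additive preorders to finitely many gadgets. For the upper bound we use linear programming, and we show that real costs can be replaced by algebraic ones.

## 2 The Operator T and the Skeptical Closure

We recall the framework of [1]. A TBox $\mathcal T$ is a finite set of inclusions $C\sqsubseteq D$ and $\mathbf T(C)\sqsubseteq D$, where $C$ and $D$ are $\mathcal{ALC}$ concepts. We read $\exists R.C$ as $\neg\forall R.\neg C$.

**Definition 2.1 (Models).** A model is a finite $\mathcal{ALC}$ interpretation with an irreflexive, transitive and modular relation $<$ on its domain. The concept $\mathbf T(C)$ denotes the $<$-minimal members of $C$, and distinct names denote distinct elements. The *rank* of an element is the length of a longest chain descending from it. A model of $\mathcal T$ is *minimal* if no change of $<$ alone gives a model of $\mathcal T$ in which some rank is lower and none is higher.

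Throughout, we fix a satisfiable TBox $\mathcal T$ and a finite set $\mathcal S$ of $\mathcal{ALC}$ concepts. The set $\mathcal S$ contains $\top$ and the $\mathcal{ALC}$ concepts of $\mathcal T$, and is closed under subconcepts and single negation. We use only the roles that occur in $\mathcal S$.

The *type* of an element is the set of concepts of $\mathcal S$ to which it belongs. Let $\mathcal D$ be the set of types realized in models of $\mathcal T$. For $t\in\mathcal D$, let $\rho(t)$ be the least rank at which $t$ is realized. This is the rank that rational closure gives to the conjunction of $t$, so $\mathcal D$ and $\rho$ are computable [1, 2]. A model of $\mathcal T$ is *canonical* if it realizes all of $\mathcal D$. A pair $(t,t')$ is *$R$-compatible* if $\forall R.C\in t$ implies $C\in t'$.

**Proposition 2.2.** The values of $\rho$ form an interval $\{0,\dots,k\}$. A canonical model is minimal iff each element of type $t$ has rank $\rho(t)$. A choice of types for finitely many individuals, and of the role assertions true among them, occurs in a minimal canonical model iff each chosen $R(a,b)$ joins an $R$-compatible pair.

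**Proof.** For each type $t$ choose a model with a witness for $t$ of rank $\rho(t)$. The disjoint union of these models, ordered by rank, is a canonical model, because a typical member of $C$ in the union is typical in its own component.

Take any canonical model and reorder it by the $\rho$-values of its types. Suppose that $\mathbf T(C)\sqsubseteq D\in\mathcal T$ and that an element of type $t$ is now minimal in $C$. Then $\rho(t)$ is least among the types containing $C$. So the witness for $t$ is a typical member of $C$ in its own model, and $D\in t$. Hence the result is a model of $\mathcal T$. Its ranks are at most the $\rho$-values, and thus equal to them. This proves the first two claims.

Compatibility is clearly necessary. Conversely, add to a canonical model a fresh element for each individual. Give it the concept names and outgoing edges of an old element of the required type, and add the chosen edges. By induction on concepts, all types are as required. Now order the model by $\rho$ as above. ∎

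The rules of **R** involve Boolean connectives, so we allow Boolean combinations of assertions.

**Definition 2.3 (Worlds and skeptical closure).** Let $\mathcal O$ be a countably infinite set of individuals. An *assertion* is $R(a,b)$ or $C(a)$ with $C\in\mathcal S$. A *formula* is a Boolean combination of assertions, and an *ABox* is a finite conjunction of assertions.

A *world* consists of a map $s:\mathcal O\to\mathcal D$ and a set of role assertions compatible with $s$, such that the *rank assignment* $\rho\circ s$ is zero on all but finitely many individuals. It satisfies $C(a)$ if $C\in s(a)$. Consistency and entailment of formulas refer to worlds.

We write $\alpha\mathrel{|\!\sim}_{sk}\beta$ if $\beta$ holds in all worlds of $\alpha$ whose rank assignment is pointwise minimal among the worlds of $\alpha$. The formula $\alpha$ is *unambiguous* if it has exactly one minimal rank assignment.

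By Proposition 2.2, on ABoxes and assertions about their individuals, $\mathrel{|\!\sim}_{sk}$ is the minimal canonical model entailment of [1].

**Example 2.4.** The courses TBox consists of

$$\mathbf T(\mathit{CS})\sqsubseteq\forall\mathit{taught}.\mathit{Acad},\qquad \mathbf T(\mathit{Bus})\sqsubseteq\forall\mathit{taught}.\mathit{Cons},\qquad \mathit{Cons}\sqsubseteq\neg\mathit{Acad}.$$

Let $\mathcal A$ assert $\mathit{CS}(c_1)$, $\mathit{Bus}(c_2)$, $\mathit{Bus}(c_3)$, and that Joe teaches all three courses. In a minimal world, the exceptional individuals are either $c_1$ alone, or $c_2$ and $c_3$. Let $\gamma$ be $(\forall\mathit{taught}.\mathit{Cons})(c_3)$. Then $\mathcal A$ skeptically entails $\mathit{Cons}(\mathit{joe})\to\gamma$ and does not entail $\gamma$. The implication is lost when $\neg\gamma$ is added, since $c_2$ may still be typical. So Rational Monotonicity fails.

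## 3 A Semantical Characterization of Rational ABox Closures

In this section we define the closures that we consider and describe them all.

**Definition 3.1 (Rational ABox closure).** A *rational ABox closure* for $(\mathcal T,\mathcal S)$ is a relation $\mathrel{|\!\sim}$ between formulas with the following properties.

- *Rationality.* It satisfies Reflexivity, Left Logical Equivalence, Right Weakening, And, Or, Cautious Monotonicity and Rational Monotonicity [3, 4].
- *Name invariance.* If $\alpha\mathrel{|\!\sim}\beta$, then $\pi\alpha\mathrel{|\!\sim}\pi\beta$ for every permutation $\pi$ of $\mathcal O$.
- *Agreement.* If $\alpha$ is unambiguous, then $\alpha\mathrel{|\!\sim}\beta$ iff $\alpha\mathrel{|\!\sim}_{sk}\beta$.

*Instance checking* is the problem of deciding whether $\mathcal A\mathrel{|\!\sim}C(a)$, given an ABox $\mathcal A$ and an assertion $C(a)$.

Since $\mathcal T$ and $\mathcal S$ are fixed, this is a problem of data complexity. Agreement leaves a closure free only where individuals compete. In particular, $C(a)\mathrel{|\!\sim}D(a)$ holds iff $\mathbf T(C)\sqsubseteq D$ is in the rational closure of $\mathcal T$.

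**Definition 3.2 (Profiles).** Let $\eta(t)\in\{0,1\}^k$ have $j$-th coordinate $1$ iff $\rho(t)\ge j$. The *profile* of a world is $\sum_a\eta(s(a))$. Thus the profiles are the integer vectors $h$ with $h_1\ge\dots\ge h_k\ge0$.

A *profile order* is a total preorder $\preceq$ on profiles such that $h\prec h'$ whenever $h\le h'$ coordinatewise and $h\ne h'$. It *induces* the relation in which $\alpha\mathrel{|\!\sim}\beta$ iff $\beta$ holds in all worlds of $\alpha$ of $\preceq$-least profile.

**Theorem 3.3 (Representation).** The rational ABox closures are exactly the relations induced by profile orders.

**Proof.** Let $\preceq$ be a profile order. In a world of $\alpha$ we may give a type of rank $0$ to every individual not occurring in $\alpha$, and delete its role assertions. Only finitely many profiles remain, so every consistent formula has best worlds. The induced relation is therefore rational, and it is clearly name invariant. If $\alpha$ is unambiguous, its minimal rank assignment lies below all the others, so its best worlds are its minimal worlds. This gives Agreement.

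Conversely, let $\mathrel{|\!\sim}$ be a rational ABox closure. A *description* over a finite set $V\subseteq\mathcal O$ is a consistent conjunction that decides all assertions about $V$. Descriptions are unambiguous. By Cautious Monotonicity and Agreement, no consistent formula defeasibly entails falsity.

For consistent formulas, put $\alpha\trianglelefteq\beta$ iff $\alpha\vee\beta\mathrel{|\!\sim}\neg\alpha$ fails. By the representation of rational relations by ranked models [4], $\trianglelefteq$ is a total preorder, and a disjunction is tied with its least disjunct. Moreover, if $V$ contains the individuals of $\alpha$ and $\beta$, then $\alpha\mathrel{|\!\sim}\beta$ iff the least descriptions over $V$ that entail $\alpha$ all entail $\beta$.

We make three observations.

1. Let $\delta,\delta'$ be descriptions over $V$, with the ranks of $\delta$ pointwise at most those of $\delta'$. Then $\delta\vee\delta'$ is unambiguous. By Agreement, $\delta$ and $\delta'$ are tied if their ranks are equal, and otherwise $\delta$ is strictly below $\delta'$.
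2. A description is the disjunction of its extensions to a larger finite set. By (1), it is tied with any extension in which the new individuals have rank $0$.
3. A permutation $\pi$ of $V$ preserves $\trianglelefteq$ and has finite order. So $\delta$ and $\pi\delta$ are tied, since a strict comparison would give a strict cycle.

It follows that the position of a description depends only on its profile, which defines a total preorder on profiles. If $h\le h'$ and $h\ne h'$, realize both profiles on the same list of individuals, sorted by decreasing rank. Then (1) gives $h\prec h'$. This profile order induces $\mathrel{|\!\sim}$. ∎

Every rational ABox closure therefore contains the skeptical closure. The following ones will play a special role.

**Definition 3.4 (Additive order).** An *additive order* is a translation-invariant total preorder on $\mathbb Z^k$ in which every unit vector $e_j$ is strictly positive. The closure that it induces is an *additive closure*.

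Every additive order is given by a real $k\times k$ matrix $W$: we have $u\le_Wv$ iff $Wu\le Wv$ lexicographically. This is Robbiano's description of orders on lattices [18], applied after factoring out the vectors tied with $0$. We denote the order by $W$ and its rows by $w_1,\dots,w_k$, and we use it on $\mathbb Q^k$ as well.

For $k\le1$ there is just one closure. For $k\ge2$ there are continuum many additive closures, and many others, such as the one that minimizes $\sum_jh_j^2$.

## 4 A Dichotomy for Rational Closure Over the ABox

We now give the condition that separates the two cases, state the main theorem, and prove its lower bound.

**Definition 4.1 (Weighted ABox).** A *weighted ABox* $\mathcal N$ is an ABox over a finite set $V$ of individuals, with positive rational weights $\mu(x)$ for $x\in V$. A *solution* is a map $s:V\to\mathcal D$ that satisfies the concept assertions and is compatible with the role assertions. Its *cost* is

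$$H(s)=\sum_{x\in V}\mu(x)\,\eta(s(x)).$$

A solution is *$W$-optimal* if its cost is $\le_W$-least. An *automorphism* is a permutation of $V$ that preserves assertions and weights. Ordinary ABoxes have all weights $1$.

When we glue weighted ABoxes by identifying individuals, we add the weights of the identified individuals. The cost of a solution is then the sum of its costs on the parts.

Fix a prime $p>|\mathcal D|$.

**Definition 4.2 (Respecting symmetry).** An additive order $W$ *respects symmetry* if, for every solvable weighted ABox and every automorphism $\sigma$ of it with $\sigma^p=\mathrm{id}$, some $W$-optimal solution $s$ is invariant, that is, $s\circ\sigma=s$.

**Theorem 4.3 (Dichotomy).** Let $\mathcal T$ and $\mathcal S$ be as in Section 2.

1. If some additive order respects symmetry, then some additive closure has instance checking in polynomial time.
2. Otherwise, instance checking is NP-hard under polynomial Turing reductions for every rational ABox closure.
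3. Given $\mathcal T$ and $\mathcal S$, it is decidable whether some additive order respects symmetry.

The three parts are Theorems 5.4, 4.6 and 5.7 below. We use the dichotomy for constraint satisfaction problems (CSPs) in the following form. A *polymorphism* of a set of relations is an operation that preserves each relation when applied coordinatewise. It is *cyclic* if its value is unchanged by cyclic shifts of its arguments.

**Theorem 4.4 (CSP dichotomy).** Let $\Gamma$ be a finite set of relations on $\mathcal D$ that includes all singletons. If $\Gamma$ has a cyclic polymorphism of arity $p$, then $\mathrm{CSP}(\Gamma)$ is in polynomial time [11, 12]. Otherwise it is NP-complete [13, 14].

The next lemma lets us pass from arbitrary profile orders to additive ones. We write $|v|$ for the Euclidean norm.

**Lemma 4.5 (Local additivity).** There is a polynomial $q$, depending only on $k$, such that for every profile order $\preceq$ and every integer $m\ge1$ there are a profile $z$ and an additive order $W$ with these properties:

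- $z_j\le q(m)$ and $z_j-z_{j+1}\ge2m$ for all $j$, where $z_{k+1}=0$;
- $z\prec z+v$ for every integer vector $v$ with $|v|\le m$ and $v>_W0$.

**Proof.** Put $r_0=m$ and $r_d=k\,r_{d-1}^{\,k+1}+1+r_{d-1}$. We prove the following by induction on $d$.

*Claim.* Let $U\subseteq\mathbb Q^k$ be a subspace of dimension $d$. Let $c$ be an integer point such that all integer points within distance $r_d$ of $c$ are profiles. Then there are an integer point $z\in c+U$, with $z\preceq c$ and $|z-c|\le r_d-m$, and a list $W$ of at most $d$ linear forms, compared lexicographically, such that:

- every unit vector $e_j$ that lies in $U$ is $W$-positive;
- $z\prec z+v$ for all $W$-positive integer vectors $v\in U$ with $|v|\le m$.

If $U$ contains no $e_j$, take $z=c$ and the empty list. This covers $d=0$. Otherwise fix $e_j\in U$, and put $M=r_{d-1}$ and $L=kM^{k+1}$.

Let $b$ be a $\preceq$-least integer point of $c+U$ within distance $L$ of $c$. The point $b-e_j$ is strictly better than $b$ and lies within distance $L+1$ of $c$. Among the profiles in $c+U$ that are strictly better than $b$, let $y$ be one closest to $c$. Put $u=c-y$. Then $L<|u|\le L+1$.

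Call an integer vector $v\in U$ *bad* if $|v|\le M$ and $y+v\preceq y$. For such a vector $y+v\prec b$, so $|u-v|\ge|u|$ by the choice of $y$. Hence

$$u\cdot v\le M^2/2.$$

Suppose that $u$ is a nonnegative combination of bad vectors. By Carathéodory's theorem, $u=\sum_i\kappa_iv_i$ with $\kappa_i\ge0$ and at most $k$ linearly independent bad vectors $v_i$. The parallelotope that they span has volume at least $1$, since their Gram determinant is a positive integer. Replacing $v_i$ by $u$ multiplies this volume by $\kappa_i$, so $\kappa_i\le|u|M^{k-1}$. Therefore

$$|u|^2=\sum_i\kappa_i\,(u\cdot v_i)\le|u|\,kM^{k+1}/2,$$

which contradicts $|u|>L$.

By Farkas' lemma there is thus a nonzero $w\in U$ with $w\cdot v\le0$ for all bad $v$. If $e_i\in U$, then $-e_i$ is bad, so $w\cdot e_i\ge0$.

Apply the induction hypothesis to $U\cap w^\perp$ and the point $y$, obtaining $z$ and $W'$. Let $W$ be $w$ followed by $W'$. We have $z\preceq y\prec b\preceq c$ and $|z-c|\le L+1+M-m=r_d-m$. Every $e_i\in U$ is $W$-positive.

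Now let $v\in U$ be a $W$-positive integer vector with $|v|\le m$. If $w\cdot v=0$, the induction hypothesis gives $z\prec z+v$. If $w\cdot v>0$, then $v'=z-y+v$ satisfies $|v'|\le M$ and $w\cdot v'>0$. So $v'$ is not bad, and $z\preceq y\prec y+v'=z+v$. This proves the Claim.

The lemma follows by taking $U=\mathbb Q^k$ and $c_j=2(k+1-j)\,r_k$. ∎

**Theorem 4.6 (Hardness of all closures).** Suppose that no additive order respects symmetry. Then there is a polynomial time oracle algorithm that decides SAT whenever its oracle is instance checking for a rational ABox closure.

**Proof.** *Finitely many gadgets.* For each additive order $W$ there is a solvable weighted ABox with an automorphism $\sigma$, $\sigma^p=\mathrm{id}$, under which no $W$-optimal solution is invariant. We may scale its weights to integers.

View an additive order as a sign function on $\mathbb Z^k$. Each of its defining conditions involves finitely many signs. So the additive orders form a closed subset of the compact space $\{-,0,+\}^{\mathbb Z^k}$. The set of optimal solutions of a fixed weighted ABox also depends on finitely many signs. By compactness, there are finitely many triples $(\mathcal N_i,\sigma_i,Z_i)$ such that:

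- $\sigma_i$ is an automorphism of $\mathcal N_i$ with $\sigma_i^p=\mathrm{id}$;
- $Z_i$ is a nonempty $\sigma_i$-closed set of solutions, none of which is invariant;
- for every additive order $W$ there is an $i$ such that $Z_i$ is the set of $W$-optimal solutions of $\mathcal N_i$.

Regard $Z_i$ as a relation on $\mathcal D$, and let $\Gamma_i$ consist of $Z_i$ and the singletons. A cyclic polymorphism of arity $p$, applied to $s,s\sigma_i,\dots,s\sigma_i^{p-1}$ for some $s\in Z_i$, would give an invariant member of $Z_i$. So $\mathrm{CSP}(\Gamma_i)$ is NP-complete by Theorem 4.4.

*The ABoxes.* Given a propositional formula, reduce it to an instance $I_i$ of $\mathrm{CSP}(\Gamma_i)$ for each $i$. We may assume that every variable occurs in a $Z_i$-constraint. Glue a copy of $\mathcal N_i$ onto the variables of each such constraint. Express each singleton constraint by asserting all concepts of its type. We call the result the weighted encoding of $I_i$.

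Suppose that $I_i$ is satisfiable and that $Z_i$ is the $W$-optimal set of $\mathcal N_i$. Then all copies can be optimal simultaneously. So every $W$-optimal solution of the encoding solves $I_i$.

To remove the weights, replace each individual $x$ by $\mu(x)$ copies with the same concept assertions. Replace each $R(x,y)$ by all $R$-assertions from copies of $x$ to copies of $y$. Call the resulting ABox $\mathcal A_i$. A solution of the encoding gives a solution of $\mathcal A_i$ of the same cost. Conversely, we *decode* a solution of $\mathcal A_i$ by choosing a copy of least rank for each $x$. This gives a solution of the encoding and increases no coordinate of the cost. Hence decoding preserves $W$-optimality.

*Using the oracle.* Let $\preceq$ be the profile order of the oracle, given by Theorem 3.3. We can find a $\preceq$-best solution of a solvable ABox as follows. For each individual $a$ and each $C\in\mathcal S$ in turn, add $\neg C(a)$ if the current ABox defeasibly entails it, and add $C(a)$ otherwise. Each step retains a best solution, and at the end all types are fixed.

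*The algorithm.* Let $n\ge1$ bound the number of individuals in each $\mathcal A_i$, and put $m=(k+1)n$. For each $i$ and each profile $h$ with coordinates at most $q(m)$, do the following.

1. Add to $\mathcal A_i$ fresh isolated individuals, with fully asserted types, whose total profile is $h$. This is possible because every rank $0,\dots,k$ has a type.
2. Use the oracle to find a best solution.
3. Decode it, and check whether the result solves $I_i$.

Accept iff some check succeeds. There are polynomially many rounds, and an unsatisfiable formula is never accepted.

Suppose that the formula is satisfiable. Take $z$ and $W$ from Lemma 4.5, and choose $i$ such that $Z_i$ is the $W$-optimal set of $\mathcal N_i$. Let $s^*$ be a $W$-optimal solution of $\mathcal A_i$. Since $z_j-z_{j+1}\ge n$, the vector $h=z-H(s^*)$ is a profile, and the algorithm tries it.

In that round, let $s$ be the restriction to $\mathcal A_i$ of the solution found, and put $v=H(s)-H(s^*)$. Then $|v|\le m$ and

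$$z+v=h+H(s)\preceq h+H(s^*)=z.$$

By Lemma 4.5, $v$ is not $W$-positive. So $s$ is $W$-optimal, and its decoding solves $I_i$. ∎

## 5 Computing a Closure in Polynomial Time

We turn to the upper bound. The first two lemmas show that a linear program computes optimal costs when symmetry is respected. They follow the approach of Kolmogorov, Thapper and Živný [16] and of Kolmogorov, Krokhin and Rolínek [15], including the use of a Markov chain to build symmetric operations. We give full proofs because our costs are real vectors compared lexicographically.

Consider finitely many *sorts* $x$, each with a finite nonempty set $U_x$, and a function

$$f:U_{x_1}\times\dots\times U_{x_l}\to\mathbb R\cup\{\infty\}.$$

Let $\operatorname{dom}f$ be the set on which $f$ is finite. An *expression* is a finite formal sum of terms $\kappa f(\bar y)$ over a finite set of sorted variables, with positive rational coefficients $\kappa$. A *symmetric family* of arity $n$ is a family $F$ of operations $F_x:U_x^n\to U_x$ that are invariant under all permutations of their arguments. We apply it to tuples coordinatewise.

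**Lemma 5.1 (Symmetric operations).** Suppose that:

- (a) for each sort $x$ and each $a\in U_x$, there are values $a_y\in U_y$, one per sort, with $a_x=a$ and $f(a_{x_1},\dots,a_{x_l})<\infty$;
- (b) if a sort-preserving permutation $\sigma$ of variables, with $\sigma^p=\mathrm{id}$, maps an expression to itself, then the expression has a $\sigma$-invariant minimizer.

Then for every $n$ there is a probability distribution on symmetric families $F$ of arity $n$ such that, for all $s_1,\dots,s_n\in\operatorname{dom}f$,

$$\mathbb E\,f(F(s_1,\dots,s_n))\le\frac1n\sum_{i=1}^nf(s_i).\tag{1}$$

**Proof.** Inequality (1) is inherited by expressions, and by the functions obtained from them by minimizing over some variables or adding constants. For $n=1$ take the identity. Let $n\ge2$, and assume the result for $n-1$.

Introduce a variable $(x,M,t)$ of sort $x$ for each $n$-element multiset $M$ over $U_x$ and each value $t$ occurring in $M$. For $\bar s=(s_1,\dots,s_n)\in(\operatorname{dom}f)^n$, let $M_j(\bar s)$ be the multiset of the $j$-th coordinates. For positive rational numbers $\kappa(\bar s)$, consider the expression

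$$\Phi(g)=\sum_{\bar s}\frac{\kappa(\bar s)}n\sum_{i=1}^nf\Big(\big(g(x_j,M_j(\bar s),s_i(j))\big)_{j\le l}\Big).$$

We claim that $\Phi$ has a minimizer $g(x,M,t)$ that does not depend on $t$.

This claim suffices. Such a minimizer is a symmetric family $F$. Comparing it with the assignment $g(x,M,t)=t$, we see that $F$ preserves $\operatorname{dom}f$ and that

$$\sum_{\bar s}\kappa(\bar s)\Big(f(F(\bar s))-\frac1n\sum_if(s_i)\Big)\le0.$$

There are finitely many families, so by continuity such an $F$ exists for all real $\kappa\ge0$. The minimax theorem then gives (1).

To prove the claim, choose a minimizer that satisfies a maximal set of equalities of the form $g(x,M,t)=g(x,M,t')$. Identify variables according to these equalities, obtaining an expression $\Phi'$ with the same minimum. Let $Z$ be its set of minimizers. Suppose that two variables $(x,M,t)$ and $(x,M,t')$ remain distinct. We shall find a member of $Z$ that gives them the same value, contradicting maximality.

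*A stationary distribution.* For $g\in Z$ and a symmetric family $F$ of arity $n-1$, define $g^F$ on every variable $(y,N,r)$ by

$$g^F(y,N,r)=F_y\big(g(y,N,r'):r'\in N-r\big),$$

where $N-r$ is $N$ with one occurrence of $r$ removed. In the part of $\Phi$ belonging to $\bar s$, the $i$-th tuple under $g^F$ is $F$ applied to the other $n-1$ tuples under $g$.

Draw $F$ from the distribution for $n-1$. Then $\mathbb E\,\Phi(g^F)\le\Phi(g)$, so $g^F$ is a minimizer with probability $1$. It also keeps the chosen equalities, since removing equal values from a multiset leaves equal multisets. Thus $g\mapsto g^F$ is a Markov chain on the finite set $Z$. From now on let $g$ have a stationary distribution, and put $X=g(x,M,t)$ and $Y=g(x,M,t')$.

Let $u:U_x\to\mathbb R$ be obtained, up to an additive constant, by minimizing an expression over all variables but one. It is finite by (a). Put $\gamma_r=\mathbb E\,u(g(x,M,r))$ for $r\in M$. Stationarity and (1) for $n-1$ give

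$$\gamma_r\le\frac1{n-1}\sum_{r'\in M-r}\gamma_{r'}.$$

Taking $\gamma_r$ maximal shows that all these numbers are equal. In particular,

$$\mathbb E\,u(X)=\mathbb E\,u(Y).\tag{2}$$

*A closed walk of cost zero.* Let $\psi(a,b)\ge0$ be the least value of $\Phi'-\min\Phi'$ when the two variables have values $a$ and $b$. Then $\psi(X,Y)=0$, and $\psi(a,a)<\infty$ for all $a$ by (a). Give a walk $a_0,\dots,a_m$ in $U_x$ the cost $\sum_{i<m}\psi(a_i,a_{i+1})$. Let $u_m(a)$ be the least cost of a walk of length $m$ from $a$.

The function $u_m$ comes from a chain of $m$ copies of $\Phi'$, so (2) applies to it. Since $u_{m+1}(X)\le u_m(Y)$, we get

$$\mathbb E\,u_{m+1}(X)\le\mathbb E\,u_m(X)\le\dots\le\mathbb E\,u_0(X)=0.$$

There are therefore arbitrarily long walks of cost zero. Hence there is a closed walk of positive length and cost zero, say through $a$.

*A loop of cost zero.* Let $c_m$ be the least cost of a closed walk of length $m$. By repeating the closed walk just found and adding loops at $a$, we obtain $c_m\le|U_x|\,\psi(a,a)$ for every $m$.

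On the other hand, apply (b) to a cycle of $pm$ copies of $\Phi'$ and its rotation by $m$ steps. This gives a cheapest closed walk of length $pm$ that has period $m$, so $c_{pm}\ge p\,c_m$. Thus $c_{p^j}\ge p^jc_1$ for all $j$, and boundedness forces $c_1=0$. So $\psi(b,b)=0$ for some $b$, which is the required contradiction. ∎

Fix an additive order $W$ and a solvable weighted ABox $\mathcal N$. Let $(o_1,\dots,o_k)$ be the lexicographically least value of $WH(s)$. Call a solution *$\ell$-optimal* if $w_iH(s)=o_i$ for all $i\le\ell$. Let $U^\ell_x$ be the set of types that $x$ takes in $\ell$-optimal solutions.

A *fractional solution* $\lambda$ over sets $(U_x)$ consists of the following rational probability distributions:

- a distribution $\lambda_x$ on $U_x$ for each individual $x$;
- for each assertion $e=R(x,y)$, a distribution $\lambda_e$ on $R$-compatible pairs, with marginals $\lambda_x$ and $\lambda_y$.

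Its cost is $H(\lambda)=\sum_{x,t}\mu(x)\lambda_x(t)\eta(t)$.

**Lemma 5.2 (Exactness of the relaxation).** Suppose that $W$ respects symmetry, and let $1\le\ell\le k$. Every fractional solution $\lambda$ over $(U_x^{\ell-1})$ satisfies

$$(w_1H(\lambda),\dots,w_\ell H(\lambda))\ge_{\mathrm{lex}}(o_1,\dots,o_\ell).$$

**Proof.** We use induction on $\ell$. The sets $U^i_x$ decrease with $i$, so we may assume that $w_iH(\lambda)=o_i$ for $i<\ell$. We must show that $w_\ell H(\lambda)\ge o_\ell$.

Let $n$ be a common denominator of $\lambda$. Choose sequences $a_x(1),\dots,a_x(n)$ with frequencies $\lambda_x$. For each $e=R(x,y)$, choose a permutation $\tau_e$ of $\{1,\dots,n\}$ such that the pairs $(a_x(i),a_y(\tau_e(i)))$ have frequencies $\lambda_e$.

Define a weighted ABox $\mathcal N'$ with an individual $(x,\pi)$ for every $x$ and every permutation $\pi$ of $\{1,\dots,n\}$. This individual has weight $\mu(x)/n!$ and the concept assertions of $x$. Each $e=R(x,y)$ contributes the assertions $R((x,\pi),(y,\tau_e\pi))$. Then:

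- a solution of $\mathcal N$ lifts to a solution of $\mathcal N'$ of the same cost;
- a solution of $\mathcal N'$ gives, by taking frequencies, a fractional solution of $\mathcal N$ of the same cost;
- for each $i\le n$, the map $s_i(x,\pi)=a_x(\pi(i))$ is a solution of $\mathcal N'$ of cost $H(\lambda)$.

Take the individuals of $\mathcal N$ as sorts, with $U_x=U_x^{\ell-1}$. Let $f$ have one argument of sort $x$ for each $(x,\pi)$. Put $f(s')=w_\ell H(s')$ if $s'$ solves $\mathcal N'$ and $w_iH(s')=o_i$ for $i<\ell$. Put $f(s')=\infty$ otherwise. Condition (a) of Lemma 5.1 holds, by lifting $(\ell-1)$-optimal solutions.

To verify (b), turn an expression into a weighted ABox $\mathcal N_\varepsilon$, where $\varepsilon>0$ is rational. For each term $\kappa f(\bar y)$, glue onto $\bar y$ a copy of $\mathcal N'$ with weights multiplied by $\kappa$. For each variable of sort $x$, attach a fresh copy of $\mathcal N$ with weights multiplied by $\varepsilon$, identifying its individual $x$ with that variable.

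For $i<\ell$, we claim that a solution of $\mathcal N_\varepsilon$ is $i$-optimal iff every copy has, before scaling, the values $o_1,\dots,o_i$ under $w_1,\dots,w_i$. This is trivial for $i=0$. Suppose that it holds for $i$, and that $i+1<\ell$. In an $i$-optimal solution, the attached copies of $\mathcal N$ force each variable of sort $x$ into $U^i_x$. By the present lemma for $i+1$, every copy of $\mathcal N'$ has $w_{i+1}$-value at least $o_{i+1}$. So does every copy of $\mathcal N$. Lifting one $W$-optimal solution of $\mathcal N$ to all copies attains all these bounds together. This proves the claim.

Consequently, the restrictions of the $(\ell-1)$-optimal solutions of $\mathcal N_\varepsilon$ are exactly the assignments on which the expression is finite. Their $w_\ell$-value is the value of the expression plus $O(\varepsilon)$. For small $\varepsilon$, every $W$-optimal solution therefore restricts to a minimizer. A permutation $\sigma$ as in (b) extends to an automorphism of $\mathcal N_\varepsilon$ whose $p$-th power is the identity. Since $W$ respects symmetry, (b) follows.

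By Lemma 5.1, some symmetric family $F$ satisfies $f(F(s_1,\dots,s_n))\le w_\ell H(\lambda)$. The value of $F(s_1,\dots,s_n)$ at $(x,\pi)$ does not depend on $\pi$. So this assignment is the lift of an $(\ell-1)$-optimal solution of $\mathcal N$, whose $w_\ell$-value is at least $o_\ell$. ∎

The matrix $W$ may have noncomputable entries. We remove this obstacle next.

**Lemma 5.3 (Algebraic costs).** If some additive order respects symmetry, then so does one whose matrix has real algebraic entries. For a matrix with real algebraic entries, respecting symmetry is decidable.

**Proof.** Suppose that an additive order $W$ fails Definition 4.2 on $(\mathcal N,\sigma)$. Then some solution $s$ is strictly better than all invariant solutions. Identify the individuals $x$ that have the same tuple

$$(s(x),s(\sigma x),\dots,s(\sigma^{p-1}x)).$$

The quotient is a weighted ABox on a subset of $\mathcal D^p$, with the cyclic shift as an automorphism. The solution $s$ descends to it, and its invariant solutions lift to invariant solutions of $\mathcal N$. Both operations preserve costs. So $W$ also fails on the quotient. Apart from their weights, there are only finitely many such quotients, which we call *shapes*.

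Let $K_i=\{v\in\mathbb Q^k:w_1v=\dots=w_iv=0\}$. Then $W$ fails iff there are a shape, a solution $s$, an index $i(g)$ for each invariant solution $g$, and positive shift-invariant rational weights, such that for all these $g$

$$H(g)-H(s)\in K_{i(g)-1}\quad\text{and}\quad w_{i(g)}\big(H(g)-H(s)\big)>0.$$

For fixed spaces $K_i$, these are rational linear equations and strict linear inequalities in the weights. They have a rational solution iff they have a real one. By Tarski's quantifier elimination [21], among the matrices with given $K_1,\dots,K_k$, respecting symmetry is a computable Boolean combination of sign conditions on rational polynomials in the entries. The $K_i$ are computable for an algebraic matrix, so the second claim follows.

Now let $W$ respect symmetry. We need an algebraic matrix with the same spaces $K_i$ and the same signs on finitely many polynomials. We include the entries themselves among these polynomials, so that the unit vectors stay positive.

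Write the field generated by the entries as $\mathbb Q(\tau)(\theta)$. Here $\tau=(\tau_1,\dots,\tau_e)$ is a transcendence basis, and $\theta$ is scaled so that its monic minimal polynomial $P(\tau,Y)$ has coefficients in $\mathbb Q[\tau]$. Choose a nonzero $\Delta\in\mathbb Q[\tau]$ such that $\Delta W$ has entries in $\mathbb Q[\tau,\theta]$.

The root $\theta$ is simple. So for real $\tau'$ near $\tau$, the polynomial $P(\tau',Y)$ has a real root $\theta'$ near $\theta$. This defines a ring homomorphism $\varphi:\mathbb Q[\tau,\theta,1/\Delta]\to\mathbb R$. The matrix $\varphi(W)$ satisfies every rational polynomial equation that $W$ satisfies. If $\tau'$ is close enough to $\tau$, it also satisfies the finitely many required strict inequalities.

It remains to choose $\tau'$ algebraic so that $w_iv\ne0$ implies $\varphi(w_iv)\ne0$ for all rational $v$. The numbers $\xi=\Delta\,w_iv$ lie in a finite-dimensional rational subspace of $\mathbb Q[\tau,\theta]$. If $\xi\ne0$, its field norm is therefore a nonzero polynomial in $\mathbb Q[\tau]$ of degree at most some $B$ independent of $i$ and $v$. By the Cayley–Hamilton theorem, this norm is a multiple of $\xi$ in $\mathbb Q[\tau,\theta]$.

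So it suffices that no nonzero rational polynomial of degree at most $B$ vanishes at $\tau'$. Take a real algebraic number $\beta$ of degree at least $(B+1)^e$, and put

$$\tau'_j=q_j+\beta^{(B+1)^{j-1}},$$

with rationals $q_j$ chosen to bring $\tau'$ close to $\tau$. This substitution turns each such polynomial into a nonzero polynomial in $\beta$ of degree less than $(B+1)^e$, which cannot vanish. ∎

**Theorem 5.4 (A polynomial closure).** If some additive order respects symmetry, then some additive closure has instance checking in polynomial time.

**Proof.** By Lemma 5.3, we may fix such an order $W$ with algebraic entries. Integer vectors can then be compared under each row of $W$ in polynomial time.

We first show that solvability of ABoxes is polynomial. Consider the ABox on $\mathcal D^p$ that contains $C(\bar t)$ when $C$ belongs to every component of $\bar t$, and $R(\bar t,\bar t')$ when the tuples are $R$-compatible in every component. Each projection is a solution, and the cyclic shift is an automorphism. So there is an invariant solution. It is a cyclic polymorphism of the compatibility relations, of the sets $\{t:C\in t\}$, and hence of the singletons. Theorem 4.4 applies.

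Next we compute $(o_1,\dots,o_\ell)$ for a solvable ABox $\mathcal A$ with $n$ individuals, by recursion on $\ell$.

1. Determine the sets $U^{\ell-1}_x$. A type $t$ belongs to $U_x^{\ell-1}$ iff asserting $t$ for $x$ keeps the ABox solvable and leaves $(o_1,\dots,o_{\ell-1})$ unchanged.
2. For every $h\in\{0,\dots,n\}^k$, test by linear programming whether some fractional solution over these sets has cost $h$.
3. Among the successful $h$, return the lexicographically least $(w_1h,\dots,w_\ell h)$.

The answer is at least $(o_1,\dots,o_\ell)$ by Lemma 5.2, and an optimal solution attains this value. The recursion has depth at most $k$, which is fixed, so it takes polynomial time.

Finally, $\mathcal A\mathrel{|\!\sim}C(a)$ iff $\mathcal A\wedge\neg C(a)$ is unsolvable or has a strictly worse optimum than $\mathcal A$. ∎

In the following examples, $\mathcal S$ is the smallest admissible set.

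**Example 5.5.** For the courses TBox we have $k=1$, so the only closure minimizes the number of exceptional individuals. In a consistent ABox, set aside the individuals that cannot be typical in any solution. Each remaining conflict is between a computer science course and a business course with a common teacher. The conflict graph is bipartite, since a course of both kinds that has a teacher cannot be typical. Minimum vertex cover is polynomial on bipartite graphs, so the closure is polynomial.

By contrast, take $\mathbf T(\top)\sqsubseteq A$ and $A\sqcap\exists R.A\sqsubseteq\bot$. On an $R$-cycle of length $p$, an invariant solution makes every individual exceptional, which is never optimal. This TBox falls under Theorem 4.6.

**Example 5.6.** Here the choice of closure decides tractability. Let $B_0,\dots,B_3$ be declared disjoint and exhaustive, with $\mathbf T(B_i\sqcup\dots\sqcup B_3)\sqsubseteq B_i$ for $i\le2$. For $1\le i<j\le3$, add

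$$\exists R_{ij}.\top\sqsubseteq B_{i-1}\sqcup B_i,\qquad \top\sqsubseteq\forall R_{ij}.(B_{j-1}\sqcup B_j),\qquad B_{i-1}\sqsubseteq\forall R_{ij}.B_j.$$

The types containing $B_i$ have rank $i$. Concept assertions only restrict the ranks available to single individuals. After forced ranks have been propagated, each undecided individual that occurs in a role assertion chooses between $i-1$ and $i$ for one $i$, which we call its colour. A role assertion between undecided individuals joins different colours and forbids both ends to take their lower rank.

Minimizing $(h_1,h_2,h_3)$ lexicographically is polynomial: process the colours in order, lowering every individual that can still be lowered. Minimizing the sum of the ranks includes minimum vertex cover on graphs with a given 3-colouring. This is NP-hard, because subdividing each edge of a graph twice gives such a colouring and raises the cover number by one per edge.

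Finally, we show that one can find out which case a TBox falls under.

**Theorem 5.7 (Decidability).** Given $\mathcal T$ and $\mathcal S$, one can decide whether some additive order respects symmetry, and compute one if so.

**Proof.** Compute $\mathcal D$, $\rho$ and $p$, and run two searches in parallel.

The first search enumerates real algebraic matrices. It tests whether each defines an additive order that respects symmetry. By Lemma 5.3, the test is effective, and the search succeeds iff some additive order respects symmetry.

The second search enumerates finite families of solvable weighted ABoxes, each with an automorphism whose $p$-th power is the identity. It tests whether every additive order fails Definition 4.2 on some member of the family. This is a first-order sentence about real $k\times k$ matrices, so it is decidable [21]. By the compactness argument in Theorem 4.6, this search succeeds iff no additive order respects symmetry. ∎

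## 6 Conclusions and Related Works

We have characterized the closures of the ABox that are rational, name invariant, and in agreement with the skeptical closure on unambiguous premises. For each $\mathcal T$ and $\mathcal S$, either an additive closure is polynomial or all closures are NP-hard, and the separating condition is decidable. Unless P = NP, no nonadditive way of comparing profiles can be tractable where all additive ways fail.

Some questions remain open. The decision procedure of Theorem 5.7 comes with no complexity bound. We have not classified the closures that satisfy only the preferential rules, or those that draw additional conclusions from unambiguous premises. As in [1], typicality is presumed only for named individuals.

The semantics of Section 2 is due to Giordano et al. [1, 2], who give an ExpTime bound in combined complexity for the skeptical closure. Casini and Straccia [5] and Casini, Meyer, Moodley and Varzinczak [6] study closures that depend on an order of the individuals. Casini and Straccia [7] have recently shown that, for the core and Horn variants of DL-Lite, the extension is unique and query answering is in $\mathrm{AC}^0$. Giordano and Theseider Dupré [8] prove $\Pi^p_2$-completeness for a minimal entailment in a rational extension of $\mathcal{SROEL}$. Haldimann, Ortiz and Šimkus [9] analyse the data complexity of a semantics for defeasible ABox reasoning and identify a tractable fragment. These results concern specific semantics, whereas Theorem 4.3 ranges over all the semantics that satisfy Definition 3.1.

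The connection between a fixed $\mathcal{ALC}$ TBox and a CSP over its types comes from the study of classical ontology-mediated queries [10]. Theorem 3.3 is an analogue of the welfarism theorems of social choice [19], with ranks in place of utilities.

The closest technical work is the dichotomy for valued CSPs with additive rational costs, due to Kozik and Ochremiak [17] and to Kolmogorov, Krokhin and Rolínek [15]. The removal of infeasible values before linear programming is taken from [15], and Lemmas 5.1 and 5.2 adapt its exactness theorem. In that work the objective is a given sum. Here it is an arbitrary monotone preorder, and the question is whether any choice is tractable. This is what Lemma 4.5, Theorem 4.6, Lemma 5.3 and Theorem 5.7 address. The nested half-spaces of Lemma 4.5 were suggested by the perfect half-spaces used for energy games in [20].

## References

[1] L. Giordano, V. Gliozzi, N. Olivetti, G. L. Pozzato. On rational closure in description logics of typicality. arXiv:1305.1060, 2013.

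[2] L. Giordano, V. Gliozzi, N. Olivetti, G. L. Pozzato. Semantic characterization of rational closure: from propositional logic to description logics. *Artificial Intelligence* 226, 2015.

[3] S. Kraus, D. Lehmann, M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence* 44, 1990.

[4] D. Lehmann, M. Magidor. What does a conditional knowledge base entail? *Artificial Intelligence* 55, 1992.

[5] G. Casini, U. Straccia. Rational closure for defeasible description logics. *JELIA*, 2010.

[6] G. Casini, T. Meyer, K. Moodley, I. Varzinczak. Nonmonotonic reasoning in description logics: rational closure for the ABox. *Description Logics Workshop*, 2013.

[7] G. Casini, U. Straccia. Tractable reasoning and conjunctive query answering for defeasible DL-Lite under rational closure. arXiv:2606.24279, 2026.

[8] L. Giordano, D. Theseider Dupré. ASP for minimal entailment in a rational extension of SROEL. *Theory and Practice of Logic Programming* 16, 2016.

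[9] J. Haldimann, M. Ortiz, M. Šimkus. Towards practicable defeasible reasoning for ABoxes. *JELIA*, 2025.

[10] M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. *ACM Transactions on Database Systems* 39, 2014.

[11] A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.

[12] D. Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM* 67, 2020.

[13] A. Bulatov, P. Jeavons, A. Krokhin. Classifying the complexity of constraints using finite algebras. *SIAM Journal on Computing* 34, 2005.

[14] L. Barto, M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science* 8, 2012.

[15] V. Kolmogorov, A. Krokhin, M. Rolínek. The complexity of general-valued CSPs. *SIAM Journal on Computing* 46, 2017.

[16] V. Kolmogorov, J. Thapper, S. Živný. The power of linear programming for general-valued CSPs. *SIAM Journal on Computing* 44, 2015.

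[17] M. Kozik, J. Ochremiak. Algebraic properties of valued constraint satisfaction problem. *ICALP*, 2015.

[18] L. Robbiano. Term orderings on the polynomial ring. *EUROCAL*, 1985.

[19] C. d'Aspremont, L. Gevers. Equity and the informational basis of collective choice. *Review of Economic Studies* 44, 1977.

[20] M. Jurdziński, R. Lazić, S. Schmitz. Fixed-dimensional energy games are in pseudo-polynomial time. *ICALP*, 2015.

[21] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
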